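# Sensitivity of Optimal Search with No Time Information: Two Target Paths versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract** In the search model of Hohzaki, Iida and Teramoto, a target takes one of $r$ known paths through a network of $n$ arcs at an unknown time, and a searcher distributes a total effort $M$ to maximize the expected reward. We ask how often the set of searched arcs can change as $M$ grows, assuming a common positive unit cost and distinct arc values that decrease along every path. The worst case is at most $n$ for one path, $\Theta(n^2)$ for two paths, and $2^{\Theta(n)}$ for every fixed $r\ge3$. With three equally likely paths, the use of a single arc at successive budgets can reproduce the truth table of any Boolean circuit, on a network of size linear in that of the circuit. For three paths and rational data written in binary, it is P-hard to decide whether an arc is searched at a given budget, and NP-hard to decide whether it is searched at some budget in a given interval. The lower bounds concern exactly optimal plans and use data of high precision.

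## 1. Introduction

This paper studies how an optimal search plan depends on the total amount of effort. For a stationary target and exponential detection, a cell that is searched under some budget is searched under every larger one (Stone [13]). For a moving target the objective is no longer separable, and optimal plans are computed by iterative methods such as those of Brown [3] and Washburn [14].

Hohzaki, Iida and Teramoto [8] considered a target whose possible paths on a network are known but whose passage times are not. Detection earns a value that does not increase along a path. They derived optimality conditions and an iterative algorithm, and they expected exact algorithms to be more complicated than those for separable resource allocation [9]. All their experiments use five paths. In their sensitivity analysis for the total effort, two arcs enter the plan in turn and neither leaves it.

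One may hope that a small number of paths always forces such simple behavior. There is a reason for this hope when all values and all unit costs are equal. Among the arcs used by the same set of paths, only the one with the best detection rate is then needed, so a problem with three paths reduces to at most seven arcs. We show that nothing comparable holds when the values vary.

The closest earlier work is in parametric linear and quadratic programming. Exponentially many changes of support occur for minimum-cost flows (Zadeh [15]), support vector machines (Gärtner, Jaggi and Maria [6]) and the Lasso (Mairal and Yu [12]). In the last two constructions, the dimension of the data grows with the number of variables. Bento, Furmaniak and Ray [2] obtained the order $\Theta(n^2)$ for the weighted fused Lasso on a chain. Disser and Skutella [4] proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. These results do not settle the search problem, whose solution depends nonlinearly on the budget and whose objective couples the arcs only through a fixed number of paths. We know of no earlier worst-case bounds of this kind for it.

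Our purpose is to find the number of paths at which the simple behavior ends. For a common positive unit cost and distinct values decreasing along each path, the set of searched arcs changes at most $n(n+1)$ times if there are two paths, and this order is attained. With three paths it can change $2^{\lfloor(n-10)/15\rfloor}$ times. Three paths also suffice to simulate arbitrary circuits and to make exact sensitivity analysis NP-hard for data written in binary.

Section 2 formulates the problem. Section 3 proves the upper bounds for one and two paths. Section 4 gives a method of building networks whose optimal plans execute prescribed programs. Section 5 uses it to obtain the lower bounds and the hardness results.

## 2. Search Model and Formulation of Sensitivity Problem

We use the following assumptions.

1. The search space is a directed network with $n$ arcs.
2. The target selects one of $r$ loopless paths, path $l$ with probability $\pi(l)>0$. The set $\Omega_k$ of paths through arc $k$ is nonempty.
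3. A plan is a vector $\varphi\ge0$ with $\sum_k\varphi_k\le M$. Arc $k$ is *searched* if $\varphi_k>0$.
4. A target passing arc $k$ is detected there with probability $1-\exp(-\alpha_k\varphi_k)$, independently of the other arcs, where $\alpha_k>0$. A first detection on arc $k$ earns $V_k>0$. The values are distinct and decrease along every path.
5. Each unit of effort costs $C>0$. The searcher maximizes the expected value earned minus the cost.

This is the model of [8] with two restrictions. The unit cost is common to all arcs, as in the basic example of [8]. The values are distinct, which makes the optimal plan unique.

Number the arcs so that $V_1>\dots>V_n>V_{n+1}=0$. Put $x_k=\alpha_k\varphi_k$ and

$$u_l(v)=\pi(l)\exp\Big(-\sum_{k:\ l\in\Omega_k,\ V_k\ge v}x_k\Big).$$

The searcher earns at least $v>0$ exactly when the target is detected on an arc of value at least $v$. Hence the expected reward is

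$$R(\varphi)=\sum_l\int_0^{V_1}(\pi(l)-u_l(v))\,dv-C\sum_k\varphi_k. \tag{1}$$

Its Hessian is negative definite. Indeed, every integrand is concave in $\varphi$. If $k$ is the first nonzero coordinate of a direction, the integrands with $l\in\Omega_k$ and $V_{k+1}<v<V_k$ have a negative second derivative in that direction.

Let $S(M)$ be the set of arcs searched by the optimal plan. The *number of switches* of an instance is the largest $K$ for which there are budgets $0\le M_0<\dots<M_K$ with $S(M_{j-1})\ne S(M_j)$ for all $j$. Let $N_r(n)$ be its maximum over instances with $r$ paths and at most $n$ arcs.

Write the multiplier $\mu\ge0$ of the budget constraint as $C+\mu=Ce^{-\tau}$, where $\tau\le0$. Let $\varphi(\tau)$ maximize $R(\varphi)-\mu\sum_k\varphi_k$ over $\varphi\ge0$, and put

$$m(\tau)=\sum_k\varphi_k(\tau),\qquad f_l(v)=\frac{e^\tau}{C}\int_0^v u_l(t)\,dt .$$

The Kuhn–Tucker conditions, which correspond to Theorem 1 of [8], characterize $\varphi(\tau)$ by

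$$\sum_{l\in\Omega_k}f_l(V_k)\le\frac1{\alpha_k},\quad\text{with equality if }x_k>0. \tag{2}$$

**Lemma 1** *(i) The plan $\varphi(\tau)$ is continuous and vanishes for sufficiently negative $\tau$. The function $m$ is nondecreasing, is strictly increasing where positive, and is at most $V_1/C$. The plan $\varphi(\tau)$ is optimal for $M=m(\tau)$, and $\varphi(0)$ is optimal for all $M\ge m(0)$.*

*(ii) The half-line $\tau\le0$ splits into $2^{O(rn)}$ points and open intervals, on each of which the set of searched arcs is constant. The plan is smooth on each of the intervals.*

**Proof.** (i) Comparison with the zero plan gives $m\le V_1/C$. Boundedness and uniqueness give continuity, and the zero plan satisfies (2) for sufficiently negative $\tau$.

If $\varphi(\tau)\ne\varphi(\tau')$, adding their strict optimality inequalities gives $(\mu-\mu')(m(\tau')-m(\tau))>0$. A nonzero plan determines $\tau$ through an equality in (2). These facts prove the statements on $m$. Finally, $R(\psi)\le R(\varphi(\tau))+\mu(\sum_k\psi_k-m(\tau))$ for all $\psi\ge0$, which proves optimality.

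(ii) Take $e^\tau$, $e^{-x_k}$ and $e^\tau u_l(V_k)$ as variables. For a fixed set of searched arcs, the relations between these variables and the conditions (2) form $O(rn)$ equations and inequalities of degree at most two in $O(rn)$ variables.

The sets on which $p$ polynomials of degree at most two in $d$ variables have fixed signs have at most $5^p3^d$ connected components altogether [1]. Each component projects to a point or an interval of the $\tau$-axis, and there are $2^n$ sets of arcs. This gives the count. Smoothness follows from the implicit function theorem, since the Hessian of $R$ is negative definite. **Q.E.D.**

Thus switches may be counted along $\tau$, and $N_r(n)\le2^{O(rn)}$.

## 3. Upper Bounds for One and Two Paths

Consider an open interval of Lemma 1(ii) on which some arc is searched. The searched arc of largest value is the *leading arc*. The *knots* are $0$ and the values of the searched arcs. A dot denotes differentiation in $\tau$. Define vectors $g(v)$ and $h(v)$ by

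$$g_l(v)=\dot f_l(v),\qquad h_l(v)=1-\sum_{k:\ l\in\Omega_k,\ V_k\ge v}\dot x_k .$$

Then $g(0)=0$ and $g_l'=f_l'h_l$. Between consecutive knots, $h_l$ is constant and $g_l$ is linear, with a slope of the same sign as $h_l$.

For a searched arc $k$, let $h^+$ and $h^-$ be the values of $h$ just above and just below $V_k$. Writing $\mathbf 1_A$ for the indicator vector of a set $A$, we have

$$h^+-h^-=\dot x_k\mathbf 1_{\Omega_k},\qquad \sum_{l\in\Omega_k}g_l(V_k)=0. \tag{3}$$

At the leading arc, $h^+=(1,\dots,1)$. By (3), the inner product $E=g\cdot h$ has no jumps, so

$$E(v)=\sum_l\int_0^v f_l'(t)h_l(t)^2\,dt\ \ge0. \tag{4}$$

If $E(v)=0$, then $h$ and $g$ vanish below $v$. In particular, $g(v)\ne0$ implies $E(v)>0$.

For $r=2$, we call arc $k$ of *type 1*, of *type 2* or *common* according as $\Omega_k$ is $\{1\}$, $\{2\}$ or $\{1,2\}$.

**Lemma 2** *Let $r=2$ and let $j$ be the leading arc.*

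*(i) We have $\dot x_j\ge0$. If $j$ is common, then $\dot x_k=0$ for all $k\ne j$.*

*Suppose further that $j$ is of type 1.*

*(ii) We have $g_1\le0\le g_2$ on $[0,V_j]$.*

*(iii) A searched arc $k\ne j$ has $\dot x_k\le0$ if it is of type 1, and $\dot x_k\ge0$ if it is of type 2.*

*(iv) A searched common arc $k$ has $\dot x_k\ge0$ if the searched arc next above it in value is of type 1, and $\dot x_k\le0$ if that arc is of type 2.*

**Proof.** (i) If $j$ is common, then $E(V_j)=g_1(V_j)+g_2(V_j)=0$. Thus $h=0$ below $V_j$, so $\dot x_j=1$ and all other derivatives vanish.

Otherwise we may take $j$ to be of type 1. Suppose $\dot x_j<0$, and let $p$ be the knot next below $V_j$. On $(p,V_j)$ we have $h_1>h_2=1$, so $g_1(p)<g_1(V_j)=0$. Hence $p$ belongs to an arc of type 2 or to a common arc. By (3), $E(p)$ equals $g_1(p)h_1$ or $g_1(p)(h_1-h_2)$, respectively. Both are negative, contrary to (4).

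(ii) Let $Q=\{(a,b):a\le0\le b\}$. By (3), $g$ lies in $Q\cup(-Q)$ at every knot. At $V_j$ we have $g_1=0$ and $g_2=E\ge0$, so $g(V_j)\in Q$.

Let $p<p'$ be consecutive knots with $g(p')\in Q$. If $g(p)$ were a nonzero point of $-Q$, then $g(p')-g(p)\in Q$, and hence $h\in Q$ on $(p,p')$. This gives $E(p)\le0$, a contradiction. Downward induction and linear interpolation prove (ii).

(iii) If $k$ is of type 1, then $g_1$ attains its maximum $0$ at $V_k$. Therefore $h_1^+\le0\le h_1^-$ and $\dot x_k\le0$. If $k$ is of type 2, then $g_2$ attains its minimum there, and the inequalities are reversed.

(iv) We first show that $h^-\in Q$. Let $p$ be the knot next below $V_k$. If $h_1^->0$, then $g_1(p)<0$ by (ii), and $E(p)>0$ forces $g_2(p)>0$ and $h_2^->0$. Thus $p$ belongs to a common arc. But then $g_1+g_2$ vanishes at both $p$ and $V_k$ while increasing strictly between them, which is impossible. Likewise, $h_2^-<0$ forces $g_2(p)>0$, $g_1(p)<0$ and $h_1^-<0$, and $g_1+g_2$ would decrease strictly between two zeros.

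If the next searched arc above $k$ is of type 1, then $g_1$ vanishes at its value, so $h_1^+\ge0\ge h_1^-$. If it is of type 2, then $h_2^+\le0\le h_2^-$. Now apply (3). **Q.E.D.**

**Theorem 1** *With one path, every optimal effort is nondecreasing in $M$, so $N_1(n)\le n$. With two paths, the budgets at which arc $k$ is searched form at most $k$ intervals, so $N_2(n)\le n(n+1)$.*

**Proof.** By Lemma 1, signs of derivatives on the open intervals give monotonicity across their finitely many endpoints. We use this throughout.

For $r=1$, we have $E=g=0$ at the leading arc. That arc therefore has derivative $1$, and all others have derivative $0$.

Let $r=2$. Once $x_1+\dots+x_k$ is positive, it remains so. Otherwise, just before its next zero, the leading arc would have index at most $k$ and a positive, nondecreasing effort. Hence the index of the leading arc never increases, and the set $I_j$ of parameters at which $j$ leads is an interval. Arc $k$ can be searched only in $I_1,\dots,I_k$. It suffices to show that within each $I_j$ it is searched on an interval.

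This is clear if $k=j$ or if $j$ is common. By symmetry, let $j$ be of type 1. Lemma 2(iii) settles the arcs of types 1 and 2. Suppose that a common arc $k$ is searched at $\tau_1$ and $\tau_3$ but not at $\tau_2$, where $\tau_1<\tau_2<\tau_3$ lie in $I_j$. Let $q$ be the largest index below $k$ that is searched at $\tau_2$.

*Case 1: $q$ is of type 2.* On $[\tau_2,\tau_3]$, arc $q$ remains searched, and the arcs of type 1 with indices between $q$ and $k$ remain unsearched. Let $i>q$ be the smallest index of a common arc searched somewhere in this interval. Then $i\le k$ and $x_i(\tau_2)=0$. Whenever $i$ is searched there, the next searched arc above it is of type 2. By Lemma 2(iv), $x_i$ is nonincreasing on the interval, a contradiction.

*Case 2: $q$ is of type 1.* On $[\tau_1,\tau_2]$, arc $q$ is always searched, and the intervening arcs of type 2 are not. Choose $i$ as before for this interval. Now $x_i$ is nondecreasing and $x_i(\tau_2)=0$, again a contradiction.

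*Case 3: $q$ is common.* Let $p$ be the knot next below $V_k$ at $\tau_2$. Write $F^\tau=f_1+f_2$ for the function at parameter $\tau$. It is convex in $v$, and $F^{\tau_2}$ is linear on $[p,V_q]$. By (2), $F^\tau(V_q)\le F^{\tau_2}(V_q)$ for every $\tau$. We also have $F^\tau(p)\le F^{\tau_2}(p)$ for some $\tau\in\{\tau_1,\tau_3\}$:

- If $p=0$ or $p$ belongs to a common arc, either choice works.
- If $p$ belongs to an arc of type 1, take $\tau_1$, and use (2) for $f_1$ and Lemma 2(ii) for $f_2$.
- If $p$ belongs to an arc of type 2, take $\tau_3$, and use (2) for $f_2$ and Lemma 2(ii) for $f_1$.

At this $\tau$, arc $k$ is searched, so the slope of $F^\tau$ increases strictly at $V_k$. Consequently $F^\tau(V_k)<F^{\tau_2}(V_k)\le1/\alpha_k$, contrary to the equality in (2).

Thus arc $k$ enters or leaves at most $2k$ times. Summing over $k$ gives $n(n+1)$. **Q.E.D.**

## 4. Method for Constructing Networks

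Write $[t]^+=\max\{t,0\}$, and let $\operatorname{av}_A w$ be the average of the coordinates of $w$ in $A$. A *program* on $r$ registers consists of an input interval $[s^-,s^+]$ and instructions $(A_k,b_k)$, $k=1,\dots,\nu$. Here $\emptyset\ne A_k\subseteq\{1,\dots,r\}$, and $s^\pm$ and $b_k$ are rational. On input $s$, the program computes

$$w_0=(s,\dots,s),\qquad e_k(s)=\operatorname{av}_{A_k}w_{k-1}-b_k,\qquad w_k=w_{k-1}-[e_k(s)]^+\mathbf 1_{A_k}. \tag{5}$$

We call $e_k(s)$ the *excess* of instruction $k$. Each instruction is the Euclidean projection onto a half-space, so it does not increase distances.

An instance is *balanced* if its network is acyclic, its paths share their first and last nodes, and

$$\pi(l)=1/r,\qquad C=1,\qquad 1<V_k<2,\qquad 1/2\le\alpha_k\le2r .$$

Given a program, choose a positive integer $B$ bounding $s^+-s^-$ and all $|b_k-s^+|$. Put $\delta=1/(5\nu r^3B^2)$ and $\beta=\delta^2$. We build a balanced instance as follows, numbering only the arcs of the first two steps.

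(Step 1) For $k=1,\dots,\nu$, create a *working arc* $k$ with new endpoints, with $\Omega_k=A_k$, and with

$$V_k=1+\beta^k,\qquad \frac1{\alpha_k}=\frac{|A_k|}{r}\Big(\frac12+\beta^k\big(1+\delta(b_k-s^+)\big)\Big).$$

(Step 2) For each path $l$, create a *terminal arc* $\nu+l$ from a new node to a common sink. It is used by path $l$ alone, and has $V_{\nu+l}=1+\beta^{\nu+l}$ and $\alpha_{\nu+l}=2r$.

(Step 3) Starting from a common source, join the arcs of each path in increasing order of index by *connecting arcs* with $\alpha=1/2$. Choose their values in $(1,2)$ so that all values are distinct and decrease along every path.

**Theorem 2** *This instance has at most $\nu+\sum_k|A_k|+2r$ arcs. The budget $M(s)=m(\delta(s-s^+))$ is continuous and strictly increasing on $[s^-,s^+]$, and there*

$$0\le M(s)-\tfrac12\big(\ln2+\delta(s-s^+)\big)\le2\delta^2. \tag{6}$$

*At budget $M(s)$, working arc $k$ is searched if $e_k(s)\ge1$ and is not searched if $e_k(s)\le-1$.*

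**Proof.** The number of arcs follows from the construction. Subtracting $s^+$ from the input and from all $b_k$ preserves the excesses, so assume $s^+=0$. Put $\tau=\delta s$ and $\rho=\delta B$, and note that $r\rho\le1/5$.

For $v<2$ we have $\sum_l f_l(v)\le v<2$. By (2), no connecting arc is searched. For $0\le k\le\nu$, define

$$q_k(l)=\exp\Big(\delta s-\sum_{j\le k:\ l\in A_j}x_j\Big)\le1 .$$

For $k\ge1$, the slope of $rf_l$ is $q_k(l)$ on $(V_{k+1},V_k)$ and is no larger below that interval. Hence

$$(1-\beta)\beta^kq_k(l)\le rf_l(V_k)-rf_l(V_{\nu+l})\le\beta^kq_k(l). \tag{7}$$

Condition (2) for a terminal arc gives $rf_l(V_{\nu+l})\le1/2$. If working arc $k$ is searched, then (2) and (7) give $\operatorname{av}_{A_k}q_k\ge1+\delta b_k\ge1-\rho$. Thus $q_k(l)\ge1-r\rho$ for $l\in A_k$. Since $q_0(l)\ge1-\rho$ and a coordinate changes only at a searched arc of its path,

$$1-r\rho\le q_k(l)\le1\quad\text{for all }k\text{ and }l. \tag{8}$$

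If terminal arc $\nu+l$ were unsearched, we would have $rf_l(V_{\nu+l})=V_{\nu+l}q_\nu(l)>1/2$. So every terminal arc is searched, and $rf_l(V_{\nu+l})=1/2$.

By (7), condition (2) for working arc $k$ now reads

$$(1-\theta_k)e^{-x_k}\operatorname{av}_{A_k}q_{k-1}\le1+\delta b_k$$

for some $\theta_k\in[0,\beta]$, with equality if $x_k>0$. Therefore

$$x_k=\big[\ln\operatorname{av}_{A_k}q_{k-1}-\ln(1+\delta b_k)+\ln(1-\theta_k)\big]^+ .$$

We use $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/5$. By (8), interchanging the logarithm and the average causes an error of at most $r^2\rho^2$. Replacing $\ln(1+\delta b_k)$ by $\delta b_k$ causes an error of at most $\rho^2$, and $|\ln(1-\theta_k)|\le2\rho^2$. With $\hat w_k=\delta^{-1}\ln q_k$, we obtain

$$x_k/\delta=[\operatorname{av}_{A_k}\hat w_{k-1}-b_k+\varepsilon_k]^+,\qquad |\varepsilon_k|\le4r^2\delta B^2=\frac4{5\nu r}.$$

We have $\hat w_0=w_0$ and $\hat w_k=\hat w_{k-1}-(x_k/\delta)\mathbf 1_{A_k}$. Since projections do not increase distances, $\|\hat w_k-w_k\|_2\le\sqrt r\sum_{j\le k}|\varepsilon_j|$. It follows that $x_k/\delta=[e_k(s)+\varepsilon_k']^+$ with $|\varepsilon_k'|\le4/5$. This proves the last assertion.

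Let $X_l$ be the sum of the $x_k$ along path $l$. The equality for its terminal arc gives $X_l=\ln2+\delta s+\ln V_{\nu+l}$, where $0\le\ln V_{\nu+l}\le\beta$. Moreover,

$$M(s)=\frac1{2r}\sum_lX_l+\sum_{k\le\nu}\frac{|A_k|}{r}x_k\,\beta^k(1+\delta b_k).$$

By (8), $\sum_{k\le\nu}|A_k|x_k/r\le\ln(5/4)$, so the last sum lies in $[0,\beta]$. This proves (6). Lemma 1 gives continuity and strict monotonicity. **Q.E.D.**

Two devices simplify the writing of programs. The first is *scaling*: multiplying the input and all $b_k$ by $\Lambda>0$ multiplies every excess by $\Lambda$. Any finite collection of nonzero excesses can thus be made at least $1$ in absolute value.

The second is to follow a *signal* $z=w-o$, where the offset $o$ is independent of the input and is initially zero. Three operations are available.

- A *shift* adds a constant vector to $z$. It changes only $o$ and needs no instruction.
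- $\operatorname{Cap}A$ replaces $z$ by $z-[\operatorname{av}_Az]^+\mathbf 1_A$. It is the instruction $(A,\operatorname{av}_Ao)$, and its excess is $\operatorname{av}_Az$.
- $\operatorname{Ctr}A$ replaces $z$ by $z-(\operatorname{av}_Az)\mathbf 1_A$. It is a shift by $K\mathbf 1_A$ followed by $\operatorname{Cap}A$, where $K\ge|\operatorname{av}_Az|$ for all inputs.

Neither Cap nor Ctr increases $\|z\|_2$. We may therefore take $K$ to be $r\max\{|s^-|,|s^+|\}$ plus the sum of the $1$-norms of the shifts made outside Ctr operations.

## 5. Worst-Case Examples

### 5.1 Sensitivity to the total effort

**(1) Two paths**

**Theorem 3** *For $d\ge2$, we have $N_2(7d+7)\ge d(d-1)$. Hence $N_2(n)=\Theta(n^2)$.*

**Proof.** Let $l_i=2$ for odd $i$ and $l_i=1$ for even $i$. Block $i$ consists of the instructions $(\{1,2\},10i+2)$ and $(\{l_i\},10i)$. On the input interval $[12,10d+2]$, run blocks $d,d-1,\dots,1$ and then $(\{1,2\},0)$. Let $W(s)$ be the resulting first register. It is continuous in $s$.

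Take $s_j=10j+2$, and let $D$ be the first register minus the second. The blocks with $i>j$ do nothing, and block $j$ produces $D=2(-1)^{j+1}$. Inductively $|D|\le4$, and both registers are at least $10(i+1)$ on entry to a block $i<j$. That block first moves them to $10i+2\pm D/2$ and then lowers register $l_i$ to $10i$. It thus replaces $D$ by $2(-1)^{i+1}+D/2$. Consequently

$$W(s_j)=\sum_{i=0}^{j-1}(-1/2)^i=\tfrac23\big(1-(-1/2)^j\big).$$

Choose rationals $c_1>\dots>c_d$ strictly between $\frac23(1-2^{-d})$ and $\frac23(1+2^{-d})$, and append the instructions $(\{1\},c_i)$ in this order. If $W(s)$ is none of the $c_i$, the $i$th of these has positive excess when $c_i<W(s)$ and negative excess otherwise.

Between $s_j$ and $s_{j+1}$, the function $W$ visits in turn all $d+1$ open intervals determined by the $c_i$. After scaling, Theorem 2 gives $d$ switches for each $j<d$. Here $\nu=3d+1$ and $\sum_k|A_k|=4d+2$, so there are at most $7d+7$ arcs. The upper bound is Theorem 1. **Q.E.D.**

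**(2) Three or more paths**

A third register allows a program to take absolute values. Apply

$$\operatorname{Ctr}\{1,2\},\ \operatorname{Cap}\{1\},\ \operatorname{Cap}\{2\},\ \operatorname{Ctr}\{1,2,3\},\ \operatorname{Ctr}\{1\},\ \operatorname{Ctr}\{2\} \tag{9}$$

to the signal $(\xi,0,0)$. The first operation gives $(\xi/2,-\xi/2,0)$, so the first Cap has excess $\xi/2$. After both Caps the coordinates sum to $-|\xi|/2$. The final signal is $(0,0,|\xi|/6)$.

The operations $\operatorname{Ctr}\{2\}$ and $\operatorname{Ctr}\{3\}$ turn the initial signal into $(s,0,0)$. By repeating (9) with renamed registers and shifts, we can therefore execute any recurrence

$$\xi_0=s,\qquad \xi_i=|\xi_{i-1}|-a_i \tag{10}$$

with rational constants $a_i$. After step $i$, one coordinate of the signal is $6^{-i}\xi_i$ and the other two are zero.

**Theorem 4** *For $r\ge3$ and $d\ge1$, there is a balanced instance with $r$ paths and at most $15d+2r+4$ arcs in which $S(M)$ takes at least $2^d$ different nonempty values. Hence $N_r(n)=2^{\Theta(n)}$ for every fixed $r\ge3$.*

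**Proof.** Execute $d$ steps of (10) with $a_i=2^{d-i}$ on the input interval $[-2^d,2^d]$, leaving any further registers unused. Given $\sigma\in\{-1,1\}^d$, define backwards $\xi_d=0$ and $\xi_{i-1}=\sigma_i(\xi_i+a_i)$. Then $|\xi_i|\le2^{d-i}-1$, so $\xi_i+a_i\ge1$. This is therefore an orbit of (10) in which $\xi_{i-1}$ has sign $\sigma_i$.

The first Caps of the $d$ copies of (9) thus show all $2^d$ patterns of signs. Scale and apply Theorem 2, with $\nu=6d+2$ and $\sum_k|A_k|=9d+2$. Since $S(0)$ is empty, there are at least $2^d$ switches. The upper bound is Lemma 1(ii). **Q.E.D.**

**(3) Prescribed patterns**

The next proof stores a circuit in the digits of one number, in the spirit of Karloff and Ruzzo's work on the iterated mod problem [10].

**Theorem 5** *Consider a circuit of two-input NAND gates with $d$ inputs and $N$ nodes, counting inputs and gates. There are a balanced instance with three paths and $O(N)$ arcs, an arc $k$, and budgets $M_0<\dots<M_{2^d-1}$ such that $k\in S(M_j)$ exactly when the circuit accepts the binary expansion of $j$.*

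**Proof.** List the nodes in topological order, with the inputs first, starting from the most significant bit, and the output last. Encode true by $1$ and false by $-1$. The NAND of $a$ and $b$ is then the sign of $1-a-b$.

Consider numbers $\sum_{i=1}^{2N}t_i4^{2N-i}$ with integer digits $|t_i|\le3$. Such a number has the sign of its first nonzero digit. A step of (10) multiplies every digit by that sign and then adds prescribed integers to the digits.

Give each node two consecutive digits. Initially these are $(a,1)$ for an input of value $a$ and $(1,1)$ for a gate. The resulting numbers $s_0,\dots,s_{2^d-1}$ are increasing, because the difference of two of them has digits in $\{0,\pm2\}$.

We process the nodes in order, maintaining the following property. Processed nodes have zero digits, and unprocessed inputs have their initial digits. An unprocessed gate has digits $(1-c,1)$, where $c$ is the sum of its processed arguments.

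The next node then has digits $(t,1)$ with $t\in\{-1,1,3\}$, and its value is $\sigma=\operatorname{sign}t$. Put $\sigma'=|t|-2\in\{-1,1\}$. Let $D$ be the vector of later digits. Let $Y$ have, at the first digit of each later gate, minus the number of times that gate reads the present node, and zeros elsewhere. Three steps of (10), with constants independent of the input, give

$$(t,1,D)\to(\sigma',\sigma,\sigma D+Y)\to(0,\sigma\sigma',\sigma'(\sigma D+Y))\to(0,0,D+\sigma Y).$$

After each step the later digits equal $\pm(D+\sigma Y)$, so they stay in $[-3,3]$. The stated property is restored.

After $N-1$ nodes, the number is $4t+1\in\{-3,5,13\}$, and it is positive exactly when the output is true. Append a Cap on the register holding it, and let $k$ be the corresponding arc. Scale by $6^{3(N-1)}$ and apply Theorem 2. **Q.E.D.**

### 5.2 Computational complexity

For NP-hardness we keep two numbers in the three registers. Call a map $F$ of the plane *programmable* if, for each rational $\kappa>0$, some sequence of operations turns every signal $\kappa(\xi,\eta,0)$ into $2^{-j}\kappa(F(\xi,\eta),0)$, for a fixed integer $j\ge0$. Compositions of programmable maps are programmable.

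**Lemma 3** *Rational translations, the halving of either coordinate, the maps*

$$P(\xi,\eta)=(-\eta,\xi),\qquad T(\xi,\eta)=(\xi,\eta+\xi),\qquad U(\xi,\eta)=(\xi,\eta+[\xi]^+),$$

*and all their inverses are programmable with $O(1)$ operations and $j=O(1)$.*

**Proof.** Translations are shifts. The operations $\operatorname{Ctr}\{1,3\},\operatorname{Ctr}\{3\}$ halve $\xi$, and $\eta$ is halved similarly. Up to a common factor, halving one coordinate doubles the other.

Applying Ctr to $\{1,3\},\{1\},\{1,2\},\{2\},\{2,3\},\{3\}$ gives $(-\eta/2,\xi/4,0)$. Halving the first coordinate then gives $P/4$.

The sequence $\operatorname{Ctr}\{1,3\},\operatorname{Cap}\{3\},\operatorname{Ctr}\{2,3\},\operatorname{Ctr}\{3\}$ gives $(\xi/2,\eta/2+[\xi]^+/4,0)$. Halving the second coordinate beforehand and the first afterwards gives $U/4$. Omitting the Cap gives $T/4$.

Finally, $P^4$ and $(TP)^3$ are the identity, and $U^{-1}=T^{-1}P^2UP^2$. **Q.E.D.**

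In particular, the maps $(\xi,\eta)\mapsto(\xi,\eta\pm2^i[\xi-c]^+)$ are programmable with $O(1+|i|)$ operations, for integer $i$ and rational $c$.

**Theorem 6** *For balanced instances with three paths and rational data written in binary, the following hold.*

*(i) Deciding whether a given arc is searched at $M=2$ is P-hard under NC reductions.*

*(ii) Deciding whether a given arc is searched for some $M$ in a given interval with rational endpoints is NP-hard.*

In (ii) we compare two sets of signed sums, an idea related to the two counters of Disser and Skutella [4]. To do so within three registers, we replace (10) by an invertible map of Lozi's type [11].

**Proof.** (i) Evaluating a topologically ordered NAND circuit on a given input is P-complete [7]. Use the program of Theorem 5 with $s^-=s^+$ equal to the code of that input. By Lemma 1, the optimal plan at $M=2$ is $\varphi(0)$, which is the plan at $M(s^+)$. The data are explicit sums, products and powers of numbers of polynomial length, so they can be computed in NC.

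(ii) We reduce from PARTITION [5]: given positive integers $c_1,\dots,c_d$, decide whether some signed sum $\sum\pm c_i$ is zero. Put

$$W=\sum_ic_i,\qquad a_i=40W2^{d-i},\qquad a_i'=a_i+10c_i,\qquad H=10+\sum_ia_i' .$$

In each of the sequences $(a_i)$ and $(a_i')$, every term exceeds the sum of the later terms by at least $10$. Let $Z$ and $Z'$ be their sets of signed sums. Both consist of multiples of $10$. Distinct points of $Z$ are at least $80W$ apart, while points of $Z$ and $Z'$ with the same signs differ by $10\sum\pm c_i$. Thus the answer to PARTITION is yes exactly when $Z\cap Z'\ne\emptyset$.

Choose the largest powers of $1/2$ satisfying $\omega\le1/(40(d+1))$ and $\varepsilon\le\omega/(2H)$, and put $\zeta=\omega/4$. Define

$$\chi(t)=-[t+2]^++2[t+1]^+-2[t-1]^++[t-2]^+ .$$

This function is odd and 1-Lipschitz, vanishes for $|t|\ge2$, and has maximum $\chi(1)=1$. Put

$$L_a(\xi,\eta)=(|\xi|-a-\eta,\ \varepsilon\xi),\qquad L=L_{a_d}\circ\dots\circ L_{a_1},$$

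$$G(\xi,\eta)=(\xi,\ \eta+\zeta\varepsilon^d\chi(\xi)),\qquad \Psi=L^{-1}\circ G\circ L,\qquad \psi(s)=\sum_{p\in Z}\chi(s-p).$$

Define $\Psi'$ and $\psi'$ in the same way from $(a_i')$. The map $L_a$ is $(\xi,\eta)\mapsto(\xi,\eta-2[\xi]^++\xi+a)$ followed by $P$ and halvings. By Lemma 3, $\Psi$ and $\Psi'$ are programmable with polynomially many operations.

*Claim. Let $|s|\le H$ and $\|X-(s,0)\|_\infty\le\omega/2$. Then $\|\Psi(X)-X\|_\infty\le\omega/2$, and the second coordinate of $\Psi(X)-X$ is within $\zeta/20$ of $\zeta\psi(s)$. The same holds for $\Psi'$ and $\psi'$.*

Let $\bar\xi_i$ be the orbit of $s$ under (10), so that $|\bar\xi_i|\le H$. Let $Z_i$ be the set of signed sums of $a_{i+1},\dots,a_d$. Then $Z_{i-1}=\pm(a_i+Z_i)$, and $a_i+Z_i$ consists of positive numbers. Hence $\operatorname{dist}(\bar\xi_{i-1},Z_{i-1})=\operatorname{dist}(\bar\xi_i,Z_i)$, and so $|\bar\xi_d|=\operatorname{dist}(s,Z)$.

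Let $\mathcal Q$ be the square of points within $\omega$ of $(s,0)$ in the maximum norm. For an orbit $(\xi_i,\eta_i)$ of $L_{a_1},\dots,L_{a_d}$ starting in $\mathcal Q$, induction gives

$$|\xi_i-\bar\xi_i|\le(i+1)\omega\le1/40,\qquad |\eta_i|\le\omega. \tag{11}$$

If $\operatorname{dist}(s,Z)\ge3$, then $\chi(\xi_d)=0$. In this case $\Psi(X)=X$ and $\psi(s)=0$.

Otherwise $s=p+t$ with $p\in Z$ and $|t|<3$, and $\psi(s)=\chi(t)$. The orbit of $p$ under (10) ends at $0$, and its earlier terms have absolute value at least $10$. Let their signs be $\sigma_0,\dots,\sigma_{d-1}$, with product $\sigma$. The orbit of $s$ has the same signs, and $\bar\xi_d=\sigma t$. By (11), every orbit starting in $\mathcal Q$ has these signs too. Thus $L$ is affine on $\mathcal Q$, with linear part

$$J=\begin{pmatrix}\sigma_{d-1}&-1\\ \varepsilon&0\end{pmatrix}\cdots\begin{pmatrix}\sigma_0&-1\\ \varepsilon&0\end{pmatrix},\qquad \det J=\varepsilon^d .$$

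Apply these factors successively to $(1,0)$. As long as the first coordinates stay in $[-2,2]$, each factor multiplies the first coordinate by $\sigma_i$ with an error of at most $2\varepsilon$. Hence $|J_{11}-\sigma|\le2\varepsilon d\le1/40$. The first factor sends $(0,1)$ to $(-1,0)$, so the same argument gives $|J_{12}|\le2$.

Let $\xi_d$ be the first coordinate of $L(X)$. The point

$$X^*=X+\zeta\chi(\xi_d)(-J_{12},J_{11})$$

is within $2\zeta=\omega/2$ of $X$, so it lies in $\mathcal Q$. Therefore $L(X^*)=L(X)+(0,\zeta\varepsilon^d\chi(\xi_d))=G(L(X))$, which means $X^*=\Psi(X)$. By (11), $|\chi(\xi_d)-\sigma\chi(t)|\le1/40$, so $|\chi(\xi_d)J_{11}-\chi(t)|\le1/20$. The argument for $\Psi'$ is identical, and the claim is proved.

Let $\eta(s)$ be the second coordinate of $\Psi'(\Psi(s,0))$. Two applications of the claim give

$$|\eta(s)/\zeta-\psi(s)-\psi'(s)|\le1/10\qquad(|s|\le H).$$

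If $p\in Z\cap Z'$, then $\eta(p+1)\ge1.9\zeta$, and $p+1\in[10-H,H]$. If $Z\cap Z'=\emptyset$, the summands of $\psi+\psi'$ have disjoint supports, so $\eta(s)\le1.1\zeta$ on $[-H,H]$.

On the input interval $[-H,H]$, produce the signal $(s,0,0)$ and execute $\Psi$ and then $\Psi'$. The second coordinate of the signal is $\kappa\eta(s)$, where $\kappa$ is a known power of $1/2$ of polynomial length. Shift it by $-3\kappa\zeta/2$ and append $\operatorname{Cap}\{2\}$. Scale by $\Lambda=4/(\kappa\zeta)$. For a yes-instance, the last excess is now at least $1$ at some input in $[\Lambda(10-H),\Lambda H]$. For a no-instance, it is at most $-1$ throughout $[-\Lambda H,\Lambda H]$.

Apply Theorem 2, and compute a rational $M_*$ within $\delta/2$ of $\frac12(\ln2+\delta\Lambda(5-2H))$. By (6),

$$M(-\Lambda H)<M_*<M(\Lambda(10-H)).$$

By Lemma 1, every budget in $[M_*,2]$ has the same optimal plan as $M(s)$ for some $s\in[-\Lambda H,\Lambda H]$. Also $M(s)\in[M_*,2]$ for all $s\in[\Lambda(10-H),\Lambda H]$. The last working arc is therefore searched for some $M\in[M_*,2]$ exactly when the answer to PARTITION is yes. The whole construction takes polynomial time. **Q.E.D.**

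## 6. Conclusions

We have determined how the worst-case number of changes in the searched arcs depends on the number of target paths, for a common positive unit cost and distinct values decreasing along each path. It is at most linear for one path, quadratic for two, and exponential from three on. Any method that lists all these changes therefore needs time exponential in the number of arcs, even with fewer paths than in the experiments of [8].

With three paths, deciding whether one arc is used over a range of budgets admits no polynomial-time algorithm unless P = NP. Deciding it at a single budget admits no parallel algorithm with polylogarithmic time and polynomially many processors unless P = NC. These statements give a precise form to the expectation in [8] that exact solution is harder than in the separable case.

The examples have values and detection rates in fixed bounded ranges, but they rely on high precision, and the efforts on their working arcs are very small. They do not show that the optimal reward is hard to approximate, and Theorem 6(ii) does not establish strong NP-hardness. It remains open whether exponentially many switches occur with three paths and data of logarithmic length, and how many can occur with two paths when the unit costs differ between arcs.
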